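# Perfect samplers on simplex without ordering the coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a product of positive weights $f_1(x_1)\cdots f_n(x_n)$ on the non-negative integer vectors with sum $K$. Suppose that the weights satisfy the alternating inequalities of Kijima and Matsui, as log-concave weights do. Their perfect sampler redraws pairs of consecutive coordinates, and its bound of $O(n^3\ln(Kn))$ updates requires the coordinates to be listed in a suitable order. We ask whether such an order always exists and whether it is needed. Both answers are negative.

For every $n\ge4$ there are log-concave weights for which all $n!$ orders are arbitrarily slow. If the order is shuffled while the chain runs, monotonicity survives, the spectral gap is exactly $(1-\cos(\pi/n))/(n-1)$, and monotone CFTP (Coupling from the Past) takes $O(n^3\ln(2K))$ expected updates. A second perfect sampler, modelled on merge sort, takes $O(n^2\ln(2K))$ expected updates. For $n\ge3$ we prove matching worst-case lower bounds on the coalescence time, when the pairs are chosen independently of the random numbers used to update them. The first covers adjacent pairs in a changing order, and the second covers arbitrary pairs chosen without regard to the weights.

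## 1 Introduction

Independent integer variables conditioned on their sum arise in closed queueing networks, in contingency tables and in conservative particle systems. The simplest Markov chains for such a distribution select two coordinates and redraw them, given their sum.

Kijima and Matsui [15] studied two such chains under a hypothesis that they called the *alternating inequalities*. The chain $\mathcal M_{\rm A}$ selects a uniformly random pair and mixes in $\binom n2\ln(K/\varepsilon)$ steps. The chain $\mathcal M_{\rm P}$ selects a consecutive pair. It is monotone, so the CFTP algorithm of Propp and Wilson [19] turns it into a perfect sampler. Their bound $O(n^3\ln(Kn))$ for that sampler needs a further hypothesis, Condition 1, on the order in which the indices are listed. They verified it in special families by sorting a parameter. For Jackson networks with multiple servers, monotonicity is proved in [16].

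Later work gives several related results. For a common convex potential on the real line, Caputo, Labbé and Lacoin [6] computed the exact gap of the consecutive-pair dynamics, following Wilson [22]. Their computation uses the equality of the weights. Smith [21] gave a perfect sampler from pair updates on the continuous simplex with the uniform distribution. Bouillard, Bušić and Rovetta [5] built a bounding chain for closed networks that coalesces almost surely, at a cost per step polynomial in $K$. The general reduction of Göbel, Liu, Manurangsi and Pappik [11], applied to $\mathcal M_{\rm A}$, gives a perfect sampler with bound $O(n^2\ln(1/\mu_{\min}))$, where $\mu_{\min}$ is the least probability of a state. That bound is at least of order $n^3\ln K$ when $K\ge n^2$, and it is unbounded as the weights vary.

Our question is how much the order matters. We show that a good order need not exist, and we give two ways to do without one. Both assume only the alternating inequalities.

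The first rests on a small observation. An update forgets how the sum of the pair was divided, so the two indices can exchange places without harming monotonicity. Exchanging them with probability $1/2$ makes unequal weights behave, on average, like equal ones. The same idea gives a perfect sampler for skew tableaux with arbitrary positive weights on the letters.

The second replaces the two extreme trajectories by a small simplex that contains all trajectories. Each round of $O(n^2)$ updates turns this simplex upside down and at least halves its expected side. This removes Condition 1, saves a factor $n$, and brings perfect sampling down to the order of the approximate sampler in [15].

As in [15], cost is measured in pair updates. We make no comparison with methods that use the weights in other ways, such as tilting and rejection [1, 8].

## 2 Preliminaries and Results

### 2.1 Alternating Inequalities and Pair Maps

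Let $n\ge2$ and $K\ge1$. We write $S(x)$ for the sum of the coordinates of a vector and $\mathbf e_i$ for a unit vector. Inequalities between vectors are coordinatewise. Given positive functions $f_1,\dots,f_n$, put

$$\Xi=\{x\in\mathbb Z_+^n: S(x)=K\},\qquad \mu(x)\propto\prod_{i=1}^n f_i(x_i)\quad(x\in\Xi).$$

For $i\ne j$ and $0\le l\le k\le K$, let

$$g_{ij}^k(l)=\frac{\sum_{s=0}^l f_i(s)f_j(k-s)}{\sum_{s=0}^k f_i(s)f_j(k-s)}.$$

The *alternating inequalities* are

$$g_{ij}^{k+1}(l)\le g_{ij}^k(l)\le g_{ij}^{k+1}(l+1)\qquad(i\ne j,\ 0\le l\le k<K).\tag{1}$$

They hold when every $f_i$ is log-concave [15, Lemma 3.1]. This is a discrete case of Efron's monotonicity theorem [9].

**Example 1.** A closed Jackson network with $s_i$ servers at node $i$ has the log-concave weights $f_i(x)=\alpha_i^x/\prod_{l=1}^x\min\{l,s_i\}$.

**Example 2.** The weights $f_i(x)=(x+1)^{a_i-1}$ with $0<a_i<1$ give a discretized Dirichlet distribution. They satisfy (1) but are not log-concave [15, Section 5].

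For $i<j$, $u\in[0,1)$ and $0\le k\le K$, put $q_{ij}(k,u)=\min\{l:u<g_{ij}^k(l)\}$. Extend this by $q_{ij}(k,u)=0$ for $k<0$ and $q_{ij}(k,u)=q_{ij}(K,u)$ for $k>K$. The *update* of $\{i,j\}$ with number $u$ is the map of $\mathbb Z^n$ given by

$$(x_i,x_j)\mapsto\bigl(q_{ij}(k,u),\,k-q_{ij}(k,u)\bigr),\qquad k=x_i+x_j.\tag{2}$$

It maps $\Xi$ into itself, and it preserves $\mu$ when $u$ is uniform. Applying one update to one vector costs one unit, as does one arithmetic operation.

Call a map a *pair map* on $\{i,j\}$ if it fixes $x_i+x_j$ and the other coordinates, and both new coordinates are non-decreasing functions of $x_i+x_j$. By (1), $q_{ij}(k+1,u)-q_{ij}(k,u)\in\{0,1\}$, so every update is a pair map. Every pair map $\phi$ has the following property.

**(P)** For vectors $y,z$, put $D=(y_i+y_j)-(z_i+z_j)$. Then $\phi(y)_i-\phi(z)_i$ and $\phi(y)_j-\phi(z)_j$ both lie between $0$ and $D$, and their sum is $D$.

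In particular, pair maps preserve the coordinatewise order.

Condition 1 of [15] says that $q_{i,i+1}(k+1,u)=q_{i,i+1}(k,u)+1$ with probability at least $1/2$, for all $i$ and $k$. In words, an extra unit prefers the left member of each consecutive pair.

### 2.2 Schedules and CFTP

Let $u_1,u_2,\dots$ be independent uniform numbers. A *schedule* is a random sequence of pairs $P_1,P_2,\dots$ that is independent of these numbers. Let $\phi_t$ be the update of $P_t$ with number $u_t$, performed at time $-t$, and put $F_t=\phi_1\circ\cdots\circ\phi_t$. The *coalescence time* $T$ is the least $t$ for which $F_t$ is constant on $\Xi$.

Take an independent $Y$ with law $\mu$. Then $F_t(Y)$ has law $\mu$, and it equals the value of $F_T$ whenever $t\ge T$. So if $T$ is almost surely finite, that value has law $\mu$. This is the principle of CFTP [19]. The same coupling gives

$$d_{\rm TV}\bigl(F_t(x),\mu\bigr)\le\Pr[T>t]\qquad(x\in\Xi).\tag{3}$$

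Inequality (3) also holds conditionally on the schedule, in which case $x$ may depend on the schedule.

An *order* is a list $\sigma=(\sigma_1,\dots,\sigma_n)$ of all indices. We distinguish two kinds of schedule.

- A schedule *follows a fixed order* if all its pairs are adjacent in one order.
- A schedule *follows a moving order* if there are orders $\sigma^0,\sigma^1,\dots$ such that $P_t$ is adjacent in $\sigma^t$, and $\sigma^{t-1}$ is either $\sigma^t$ or the result of exchanging the two members of $P_t$.

### 2.3 Main results

All implied constants are absolute.

**Theorem 2.1 (Fixed order).** *Let $n\ge4$, $K=n$ and $\beta\ge1$. There are log-concave weights for which every schedule following a fixed order has $\mathrm E[T]\ge e^\beta/15$. In particular, for large $\beta$ no arrangement of the indices satisfies Condition 1.*

**Theorem 2.2 (Moving order).**

(a) *Assume (1). The chain $\mathcal M_{\rm S}$ of Section 4 is reversible, with spectral gap exactly*
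$$\gamma_n=\frac{1-\cos(\pi/n)}{n-1}.$$
*It gives a perfect sampler for $\mu$ that tracks two trajectories and uses $O(n^3\ln(2K))$ expected updates.*

(b) *If $n\ge3$ and $f_i(x)=1/x!$ for all $i$, then every schedule following a moving order has $\mathrm E[T]=\Omega(n^3\ln(2K))$.*

**Theorem 2.3 (No order).**

(a) *Assume (1). There is a CFTP sampler for $\mu$, with a schedule that does not depend on the weights, whose expected number of updates and arithmetic operations is $O(n^2\ln(2K))$.*

(b) *Let $n\ge3$. For every schedule that does not depend on the weights, there are log-concave weights with $\mathrm E[T]=\Omega(n^2\ln(2K))$.*

Section 3 proves Theorem 2.1. Sections 4 and 5 construct the two samplers, and Section 6 proves the two lower bounds.

## 3 Fixed Order

**Proof of Theorem 2.1:** Put $(a_1,b_1)=(1,1)$ and $(a_i,b_i)=(i,\,n+2-i)$ for $2\le i\le n$. Define

$$\mathcal E_i(x)=\max\{a_i(1-x),\,b_i(x-1)\},\qquad f_i(x)=e^{-\beta\mathcal E_i(x)}.$$

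These weights are log-concave. We call $\sum_i\mathcal E_i(x_i)$ the energy. The state $\mathbf 1=(1,\dots,1)$ has energy zero.

The numbers $a_i$ are distinct, and so are the $b_i$. Hence a pair with sum $1$, $2$ or $3$ has a unique division of least energy:

- for sum $1$, the index with the smaller $a$ receives $0$;
- for sum $2$, both indices receive $1$;
- for sum $3$, the index with the smaller $b$ receives $2$.

There are at most three other divisions, each of energy larger by at least one. So an update picks the best division with probability at least $1-3e^{-\beta}$.

Fix an order. Since $n\ge4$, the set $J$ of indices on one side of index $1$ has at least two members. As $a_i+b_i$ is constant on $J$, the minimizers of $a$ and of $b$ over $J$ are different. At least one of them, say $w$, is not adjacent to index $1$. All neighbours of $w$ then lie in $J$.

**Case 1:** $w$ minimizes $b$ over $J$. Put $x=\mathbf 1+\mathbf e_w-\mathbf e_1$.

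**Case 2:** $w$ minimizes $a$ over $J$. Put $x=\mathbf 1-\mathbf e_w+\mathbf e_1$.

In either case the list above shows that every adjacent pair of $x$ is in its best division. Thus, given the schedule, $F_t(x)=x$ with probability at least $1/2$ for all $t\le e^\beta/6$. But $x$ has energy at least $3$, so $\mu(x)\le e^{-3\beta}<1/10$. By (3), $\Pr[T>t]\ge2/5$ for these $t$, and summing gives $\mathrm E[T]\ge e^\beta/15$.

Under Condition 1, the expected coalescence time of $\mathcal M_{\rm P}$ is $O(n^3\ln(Kn))$ uniformly in the weights [15, Lemma 4.5]. This proves the last assertion. □

The proof bounds the total variation distance itself. So $\mathcal M_{\rm P}$ mixes slowly in every order, and a different coupling would not help.

## 4 Shuffled Sampler

### 4.1 Monotone Markov Chain

A state of $\mathcal M_{\rm S}$ is a pair $(\sigma,x)$ of an order and a point of $\Xi$. A transition has three parts.

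1. Choose a position $p\in\{1,\dots,n-1\}$ uniformly.
2. Update the pair $\{\sigma_p,\sigma_{p+1}\}$.
3. Toss an independent fair coin, and on heads exchange $\sigma_p$ and $\sigma_{p+1}$.

The exchange alters only the order. The vector $x$ is always indexed by the original indices.

Put $c_p(\sigma,x)=x_{\sigma_1}+\dots+x_{\sigma_p}$, with $c_0=0$. Write $x\succeq_\sigma y$ if $c_p(\sigma,x)\ge c_p(\sigma,y)$ for all $p$. The maximum and minimum of this partial order are $K\mathbf e_{\sigma_1}$ and $K\mathbf e_{\sigma_n}$. Coupled copies of the chain share the order, the positions, the coins and the numbers $u$.

**Lemma 4.1** *Assume (1). Let a transition at position $p$ take $(\sigma,x)$ and $(\sigma,y)$ to $(\sigma',x')$ and $(\sigma',y')$.*

(i) *If $x\succeq_\sigma y$, then $x'\succeq_{\sigma'}y'$, whichever way the coin falls.*

(ii) *The mean of $c_p(\sigma',x')$ is $\frac12\bigl(c_{p-1}(\sigma,x)+c_{p+1}(\sigma,x)\bigr)$. The other cumulative sums do not change.*

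**Proof:** A prefix of length $r\ne p$ contains both updated indices or neither, so $c_r$ does not change.

Put $D_r=c_r(\sigma,x)-c_r(\sigma,y)$, and let $i=\sigma'_p$. The new difference at $p$ is $D_{p-1}+x_i'-y_i'$. By (P), $x_i'-y_i'$ lies between $0$ and $D_{p+1}-D_{p-1}$, whichever member of the pair $i$ is. So the new difference lies between $D_{p-1}$ and $D_{p+1}$. This proves (i).

Given $x'$, the coin puts either member of the pair at position $p$ with probability $1/2$. Their values add up to $c_{p+1}-c_{p-1}$, which proves (ii). □

### 4.2 Spectral Gap and Coalescence

Lemma 4.1 lets us use Wilson's sine function [22] for unequal weights.

**Lemma 4.2** *Assume (1). Start coupled copies of $\mathcal M_{\rm S}$ from all points of $\Xi$, with a common fixed order. Let $\eta(t)$ be the probability that they do not all agree after $t$ transitions. Then*

$$\eta(t)\le\tfrac12Kn^2(1-\gamma_n)^t,\tag{4}$$

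$$\eta(2n^3j)\le K2^{-j}\qquad(j=0,1,2,\dots).\tag{5}$$

**Proof:** By Lemma 4.1(i) it suffices to follow the maximum and the minimum. Put

$$W(\sigma,x)=\sum_{p=1}^{n-1}\sin(\pi p/n)\,\bigl(c_p(\sigma,x)-pK/n\bigr).$$

The quantity $c_p-pK/n$ vanishes at $p=0$ and $p=n$. Lemma 4.1(ii) and summation by parts therefore show that $W$ is an eigenfunction with eigenvalue $1-\gamma_n$. If $x\succeq_\sigma y$ and $x\ne y$, then

$$2/n\le\sin(\pi/n)\le W(\sigma,x)-W(\sigma,y)\le Kn.$$

Markov's inequality gives (4).

For (5), join the maximum to the minimum by moving one unit at a time. This gives $K$ pairs of states, each with difference $\mathbf e_{\sigma_a}-\mathbf e_{\sigma_b}$ for some positions $a<b$. Consider one such pair.

A transition involving both $a$ and $b$ makes the two states equal. If a transition involves exactly one of them, then by (P) that discrepancy remains a single unit. The coin sends it to either of the two positions with probability $1/2$.

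So until the states agree, $a$ performs a walk on $\{1,\dots,n\}$ that moves to each neighbour with probability $1/(2(n-1))$, and $a<b\le n$. From any start, this walk reaches $n$ in expected time at most

$$2(n-1)\sum_{p=1}^{n-1}p=n(n-1)^2.$$

Thus in each period of $2n^3$ transitions, the two states merge with conditional probability at least $1/2$. A union bound gives (5). □

**Lemma 4.3** *Assume (1). The chain $\mathcal M_{\rm S}$ is reversible for the product of the uniform law on orders and $\mu$, and its spectral gap is $\gamma_n$.*

**Proof:** A transition at $p$ redraws the relative order and the values of two indices from their conditional law under the product measure. The transition operator is therefore an average of orthogonal projections. It is self-adjoint with non-negative eigenvalues. The function $W$ shows that $1-\gamma_n$ is an eigenvalue.

Functions of $\sigma$ alone form an invariant subspace. On it the chain is the shuffle that picks a uniform adjacent pair and transposes it with probability $1/2$. That shuffle has spectral gap $\gamma_n$ [2, 22].

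Let $G$ be an eigenfunction orthogonal to this subspace, with eigenvalue $\theta$. Then $G(\sigma,\cdot)$ has $\mu$-mean zero for every $\sigma$. Couple a copy started from $(\sigma,x)$ with a copy started from $(\sigma,Y)$, where $Y$ has law $\mu$. Given all positions and coins, the second copy always has law $\mu$, so $G$ has mean zero along it. By (4),

$$\theta^t|G(\sigma,x)|\le\|G\|_\infty Kn^2(1-\gamma_n)^t\qquad\text{for all }t.$$

Hence $\theta\le1-\gamma_n$. □

### 4.3 Expected Running Time

**Algorithm 1 (Shuffled CFTP)**

**Step 1.** Draw a uniformly random order $\sigma^0$, and set $t=1$.

**Step 2.** For each $s\le t$ not yet treated, in increasing order, draw a position $p_s$, a coin and a number $u_s$. Let $P_s$ consist of the indices at positions $p_s$ and $p_s+1$ of $\sigma^{s-1}$. On heads, obtain $\sigma^s$ by exchanging them. On tails, put $\sigma^s=\sigma^{s-1}$.

**Step 3.** Evaluate $F_t$ at the maximum and the minimum of $\succeq_{\sigma^t}$. If the values agree, return the common value. Otherwise double $t$ and go to Step 2.

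**Proof of Theorem 2.2(a):** The statement on the gap is Lemma 4.3. By Lemma 4.1(i), Step 3 succeeds exactly when $t\ge T$.

Because $\sigma^0$ is uniform, $\sigma^t$ is uniform and independent of the positions, coins and numbers. The evolution from time $-t$ to time $0$ is therefore an ordinary run of $\mathcal M_{\rm S}$ from an independent order. This is the reason for randomizing $\sigma^0$. By (5),

$$\mathrm E[T]\le2n^3\sum_{j\ge0}\min\{1,K2^{-j}\}\le2n^3(\log_2K+3).$$

The algorithm performs at most $8T$ updates, and its output has law $\mu$ by Section 2.2. □

### 4.4 Several Rows

The argument extends to a family that is not of product form. For partitions with at most $m$ parts, write $\nu\prec\nu'$ if $\nu_1'\ge\nu_1\ge\nu_2'\ge\dots\ge\nu_m'\ge\nu_m$. A *skew tableau* of shape $\lambda/\kappa$ with $n$ letters is a sequence

$$\kappa=\nu^0\prec\nu^1\prec\dots\prec\nu^n=\lambda.$$

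Give it the weight $\prod_p\alpha_p^{S(\nu^p)-S(\nu^{p-1})}$, where $\alpha_1,\dots,\alpha_n>0$. The case $m=1$ is Example 1 with single servers. Taking the $\alpha_p$ in geometric progression gives lozenge tilings biased by volume.

Wilson [22] analysed unbiased tilings. Local chains for biased surfaces are analysed for fixed bias in [7] and for large bias in [12]. Exact samplers based on explicit formulas also exist, for example [4]. The point of the next theorem is that its bound does not depend on the weights.

**Theorem 4.4** *Suppose that such a tableau exists and that $K=S(\lambda)-S(\kappa)\ge1$. For all positive $\alpha_1,\dots,\alpha_n$, monotone CFTP samples a tableau with probability proportional to its weight in $O(n^3\ln(Kn))$ expected steps. A step draws $m$ truncated geometric variables.*

**Proof:** Let $\mu_\sigma$ be the law obtained by using $\alpha_{\sigma_p}$ in place of $\alpha_p$. Given all levels other than $p$, the entry $\nu_r^p$ ranges freely over the integers between

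$$A_r=\max\{\nu_r^{p-1},\nu_{r+1}^{p+1}\}\quad\text{and}\quad B_r=\min\{\nu_{r-1}^{p-1},\nu_r^{p+1}\}.$$

Here parts with index at most $0$ are $\infty$, and parts with index above $m$ are $0$. Under $\mu_\sigma$ these entries are conditionally independent, with weights $(\alpha_{\sigma_p}/\alpha_{\sigma_{p+1}})^{\nu_r^p}$. Pairing $A_r$ with $B_{r+1}$ gives

$$\sum_r(A_r+B_r)=S(\nu^{p-1})+S(\nu^{p+1}).\tag{6}$$

Hence the Bender–Knuth reflection $\nu_r^p\mapsto A_r+B_r-\nu_r^p$ [3] carries $\mu_\sigma$ to the law for the order with positions $p$ and $p+1$ exchanged. In particular, these two laws have the same marginal on the other levels. Petrov and Saenz [18] use this symmetry to build Markov maps that permute the parameters.

Define a step as follows. Choose $p$ and the new order $\sigma'$ as in $\mathcal M_{\rm S}$. Then redraw level $p$ from its conditional law under $\mu_{\sigma'}$, by inverting the $m$ distribution functions. Given $p$ and the coin, this carries $\mu_\sigma$ to $\mu_{\sigma'}$.

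The step preserves the entrywise order. Indeed, $A_r$ and $B_r$ are non-decreasing in the neighbouring levels, and a truncated geometric law increases stochastically in both endpoints. The largest and smallest tableaux are $\nu_r^p=\min\{\lambda_r,\kappa_{r-p}\}$ and $\nu_r^p=\max\{\kappa_r,\lambda_{r+n-p}\}$.

The conditional laws for heads and tails are reflections of each other. By (6), the numbers $c_p=S(\nu^p)-S(\kappa)$ therefore satisfy Lemma 4.1(ii). Two comparable tableaux with the same $c_p$ for all $p$ are equal, so the proof of (4) applies without change.

Run Algorithm 1 with these steps. Since $1/\gamma_n=O(n^3)$, it stops after $O(n^3\ln(Kn))$ expected steps. Given the orders and positions, $F_t$ carries $\mu_{\sigma^t}$ to $\mu_{\sigma^0}$, so the output has conditional law $\mu_{\sigma^0}$. At most $\binom n2$ reflections convert it into a sample for the original order. □

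## 5 Merging Sampler

We now use a bounding chain in the sense of Häggström and Nelander [13] and Huber [14]. Our bounding sets are the simplices

$$\Delta^+(L)=\{x\in\mathbb Z^n:x\ge L,\ S(x)=K\},\qquad \Delta^-(U)=\{x\in\mathbb Z^n:x\le U,\ S(x)=K\}.$$

Their *sides* are $K-S(L)$ and $S(U)-K$. The set $\Xi=\Delta^+(0)$ has side $K$, and a simplex of side $0$ is a point.

### 5.1 Contraction

Let $A$ be a set of $m\ge2$ indices. A *random step on $A$* chooses a fresh uniform pair in $A$ and applies a pair map on it. Put $\operatorname{ex}(y,z)=\sum_i(y_i-z_i)^+$. The next lemma is the contraction behind [15, Theorem 3.2], in a form that allows unequal sums.

**Lemma 5.1** *Let $\Psi$ consist of $t$ random steps on $A$. If $y,z\in\mathbb Z^A$ and $S(y)\le S(z)$, then*

$$\mathrm E[\operatorname{ex}(\Psi(y),\Psi(z))]\le e^{-t/\binom m2}\operatorname{ex}(y,z).$$

**Proof:** Put $d=y-z$. By (P), a step on $\{i,j\}$ replaces $d_i^++d_j^+$ by $(d_i+d_j)^+$. This lowers the excess by $\min\{d_i,-d_j\}$ if $d_i>0>d_j$, and it never raises the excess.

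Since $S(d)\le0$, for each $i$ with $d_i>0$ we have

$$\sum_{j:\,d_j<0}\min\{d_i,-d_j\}\ge\min\Bigl\{d_i,\sum_{j:\,d_j<0}(-d_j)\Bigr\}=d_i.$$

So the decreases for the $\binom m2$ pairs add up to at least $\operatorname{ex}(y,z)$. One step multiplies the expected excess by at most $1-1/\binom m2$. Sums are conserved, so we can iterate. □

This already makes $\mathcal M_{\rm A}$ itself a perfect sampler, even when its stationary law has no product form.

**Proposition 5.2** *For $i<j$ and $0\le k\le K$, let $g_{ij}^k$ be arbitrary distribution functions on $\{0,\dots,k\}$ satisfying (1). Consider the chain on $\Xi$ that applies (2) to a uniformly random pair. It has a unique stationary law, which can be sampled exactly with $O(n^4\ln n\,\ln(2K))$ expected updates.*

**Proof:** Let $\Delta^+(L)$ have side $R$, and put $h=\lceil R/n\rceil$. Each of its points dominates one of the vectors $z^i=L+h\mathbf e_i$. Let $\Psi$ consist of $\lceil\binom n2\ln(2n)\rceil$ steps of the chain, and let $L'$ be the coordinatewise minimum of the $n$ vectors $\Psi(z^i)$. Then $\Psi(\Delta^+(L))\subseteq\Delta^+(L')$, and

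$$S(L')\ge S(L)+h-\sum_i\operatorname{ex}(\Psi(z^1),\Psi(z^i)).$$

By Lemma 5.1 the last sum has mean at most $h/2$. So the new side has mean at most $(1-1/(2n))R$.

Start from $\Xi$ and repeat this $\lceil2n\ln(2K)\rceil$ times. The final side is $0$ with probability at least $1/2$. Generate independent stretches of this length, going into the past, until one ends with side $0$. Then carry its single point forward to time $0$. By the argument of Section 2.2, the law of the output equals any given stationary law. □

### 5.2 Halving a Simplex

The speed-up comes from a familiar fact about comparator networks: a merging network needs testing on few inputs, because each sorted half is described by one number. Here, once two blocks of indices have nearly coalesced internally, their joint state is nearly determined by their two totals. We round these totals geometrically, as is usual in approximation schemes, so that few vectors have to be followed.

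Split $\{1,\dots,n\}$ into two blocks whose sizes differ by at most one, and continue down to singletons. The root has depth $0$. There are at most $2^\ell$ blocks of depth $\ell$. Such a block has size $m\le\lceil n2^{-\ell}\rceil$, so if $m\ge2$ then

$$\binom m2\le(m-1)^2\le n^24^{-\ell}.\tag{7}$$

Define

$$\delta_\ell=\frac1{6(\ell+1)^2},\qquad G_\ell=\{2(1+\delta_\ell)^{-a}:a\in\mathbb Z_+\}\cap[2^{-\ell},2],\qquad r_\ell=|G_\ell|.$$

Every number in $[2^{-\ell},2]$ can be rounded up to a member of $G_\ell$ at the cost of a factor at most $1+\delta_\ell$. Since $\log_2(1+\delta_\ell)\ge\delta_\ell$, we have $r_\ell\le7(\ell+1)^3$.

We attach a random map $\Phi_A$ of $\mathbb Z^A$ to each block. For a singleton it is the identity. Let $A$ have depth $\ell$, size $m\ge2$ and children $B,C$. Then $\Phi_A$ first applies $\Phi_B$ and $\Phi_C$. It then applies a map $\Psi_A$ consisting of

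$$t_A=\left\lceil\binom m2\ln\frac{2^\ell r_\ell r_{\ell+1}^2}{\delta_{\ell+1}}\right\rceil$$

independent updates of uniformly random pairs in $A$. The map $\Phi$ of the root is called a *round*. Its schedule depends only on $n$.

**Lemma 5.3** *Assume (1). Given a simplex $\Delta$ of side $R\ge0$ and an independent round $\Phi$, one can compute a simplex containing $\Phi(\Delta)$ whose side $R'$ satisfies $\mathrm E[R']\le R/2$. The computation takes $O(n^2)$ updates and arithmetic operations.*

**Proof:** If $R=0$, apply $\Phi$ to the single point. The cost estimate below covers this case, so let $R\ge1$.

We treat $\Delta=\Delta^+(L)$. The argument uses only that the updates are pair maps on uniformly chosen pairs, and it does not use the value of $K$. If $\phi$ is a pair map, so is $x\mapsto-\phi(-x)$. The case $\Delta^-(U)$ therefore follows by changing signs.

*Construction.* For a block $A$ of depth $\ell$, let $L_A$ be the restriction of $L$ to $A$. Define the *load* of $x\in\mathbb Z^A$ by

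$$w_A(x)=2^{-\ell}+\frac{S(x)-S(L_A)}R.$$

Updates inside $A$ conserve the load. If $A$ has children $B,C$, then $w_A(x)=w_B(x_B)+w_C(x_C)$. Working upwards from the singletons, we compute vectors $V_A(s)$, $s\in G_\ell$, such that

$$x\ge L_A\ \text{ and }\ w_A(x)\le s\quad\Longrightarrow\quad\Phi_A(x)\le V_A(s).\tag{8}$$

For $A=\{i\}$ take $V_A(s)=L_i+\lfloor(s-2^{-\ell})R\rfloor$. For a block with children $B,C$, put

$$\mathcal C_A(s)=\bigl\{(V_B(b),V_C(c)):\ b,c\in G_{\ell+1},\ b+c\le(1+\delta_{\ell+1})s\bigr\},$$

and let $V_A(s)$ be the coordinatewise maximum of $\Psi_A(z)$ over $z\in\mathcal C_A(s)$.

To verify (8), take $x\ge L_A$ with $w_A(x)\le s$. The loads of $x_B$ and $x_C$ lie in $[2^{-\ell-1},2]$. Round them up to $b,c\in G_{\ell+1}$. Then $b+c\le(1+\delta_{\ell+1})s$, and by induction

$$(\Phi_B(x_B),\Phi_C(x_C))\le(V_B(b),V_C(c))\in\mathcal C_A(s).$$

Since $\Psi_A$ preserves order, (8) follows. Taking $x=L_A$ shows that $\mathcal C_A(s)$ is not empty. By (8) for the children, every member of $\mathcal C_A(s)$ dominates the vector $(\Phi_B(L_B),\Phi_C(L_C))$, whose sum is $S(L_A)$.

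Every point of $\Delta$ has load $2$ at the root. Hence $\Phi(\Delta)\subseteq\Delta^-(U)$, where $U=V_{\rm root}(2)$.

*The loss at one block.* Let $A$ be a block of depth $\ell$ and size $m\ge2$. Condition on all updates made before $\Psi_A$. This fixes the sets $\mathcal C_A(s)$. Let $z_s$ be a member of $\mathcal C_A(s)$ with the largest sum. Then

$$0\le S(V_A(s))-S(z_s)\le\sum_{z\in\mathcal C_A(s)}\operatorname{ex}(\Psi_A(z),\Psi_A(z_s)).$$

The common lower bound on the members of $\mathcal C_A(s)$ gives

$$\operatorname{ex}(z,z_s)\le S(z)-S(L_A)\le R\,w_A(z_s).$$

Define

$$\xi_A=\sum_{s\in G_\ell}\left(\frac{w_A(V_A(s))}{w_A(z_s)}-1\right).$$

Its terms are non-negative. By Lemma 5.1 and the choice of $t_A$,

$$\mathrm E[\xi_A\mid\text{updates before }\Psi_A]\le r_\ell r_{\ell+1}^2e^{-t_A/\binom m2}\le2^{-\ell}\delta_{\ell+1}.\tag{9}$$

*The total loss.* Put $\rho_A=\max_{s\in G_\ell}w_A(V_A(s))/s$. For a singleton, $\rho_A\le1$. For any other block, additivity of loads gives $w_A(z_s)\le(1+\delta_{\ell+1})s\max\{\rho_B,\rho_C\}$. Therefore

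$$\rho_A\le(1+\xi_A)(1+\delta_{\ell+1})\max\{\rho_B,\rho_C\},$$

and so

$$\rho_{\rm root}\le\prod_{\ell\ge1}(1+\delta_\ell)\prod_{A:\,|A|\ge2}(1+\xi_A).$$

Apply (9) to the blocks one at a time, in the reverse of the order in which they are run. There are at most $2^\ell$ blocks of depth $\ell$, so

$$\mathrm E[\rho_{\rm root}]\le\exp\Bigl(2\sum_{\ell\ge1}\delta_\ell\Bigr)=\exp\Bigl(\frac{\pi^2/6-1}3\Bigr)<\frac54.$$

The load of $U$ is $2+R'/R$, and it is at most $2\rho_{\rm root}$. Hence $\mathrm E[R']\le R/2$.

*Cost.* At a block $A$ of depth $\ell$ and size $m\ge2$, each of the at most $r_{\ell+1}^2$ vectors $(V_B(b),V_C(c))$ passes once through $\Psi_A$. Here $t_A=O((\ell+1)\binom m2)$. Forming the maxima takes $O(r_\ell r_{\ell+1}^2m)$ operations. Charging singletons to their parents, the block costs $O((\ell+1)^9\binom m2)$. By (7), the total is

$$O\Bigl(n^2\sum_{\ell\ge0}(\ell+1)^92^{-\ell}\Bigr)=O(n^2).\qquad\square$$

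### 5.3 Expected Running Time

An *epoch* is the composition of $\lceil\log_2(2K)\rceil$ independent rounds.

**Algorithm 2 (Merging CFTP)**

**Step 1.** Set $j=1$.

**Step 2.** Draw and store a fresh epoch $\Theta_j$. Starting from $\Xi$, apply Lemma 5.3 to its rounds in turn.

**Step 3.** If the final simplex is a single point $y$, return $\Theta_1\circ\cdots\circ\Theta_{j-1}(y)$. Otherwise increase $j$ by one and go to Step 2.

**Proof of Theorem 2.3(a):** By Lemma 5.3, the final side in Step 2 is a non-negative integer with mean at most $1/2$. So each epoch succeeds with probability at least $1/2$, independently of the others. If epoch $j$ succeeds, then $\Theta_1\circ\cdots\circ\Theta_j$ is constant on $\Xi$, and the algorithm returns its value. That value has law $\mu$ by Section 2.2. The expected number of epochs is at most two, and each costs $O(n^2\ln(2K))$. □

## 6 Lower Bounds

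We use two elementary facts.

First, let $f_i(x)=\omega_i^x/x!$. Then $\mu$ is multinomial, and an update divides the sum of its pair binomially. Given the schedule, a copy started from $K\mathbf e_i$ is multinomial with $K$ trials at all times. An update of $\{j,j'\}$ redistributes the corresponding two entries of its probability vector in the ratio $\omega_j:\omega_{j'}$.

Second, Chebyshev's inequality gives the following.

**(C)** Let $|v-\bar v|\ge2/\sqrt K$. The event $|X-K\bar v|\ge\sqrt K$ has probability at most $1/4$ for $X\sim\mathrm{Bin}(K,\bar v)$, and at least $3/4$ for $X\sim\mathrm{Bin}(K,v)$.

### 6.1 Moving Order

The argument compares a linear and a quadratic potential, in the spirit of the cubic bounds for spreading mass along a path [10, 17].

**Proof of Theorem 2.2(b):** Condition on the schedule, fix $t$, and start at time $-t$ with all units at the first index of $\sigma^t$. List the probability vector $v$ by position in the current order. It starts at $(1,0,\dots,0)$. Each update replaces two adjacent entries by their mean, after which an exchange has no effect. So $v$ remains non-increasing.

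Put $y_p=v_p-1/n$ and $h_p=y_1+\dots+y_p$. The sequence $h$ is concave, with $h_0=h_n=0$. An update at position $p$ lowers $h_p$ by $d=(y_p-y_{p+1})/2$ and leaves the other terms unchanged. Let

$$s_0=\max\{1,\lfloor n^3/4608\rfloor\}.$$

We claim that any $s_0$ consecutive updates reduce $\max_ph_p$ by a factor of at most $8$. Let $H$ be its value before these updates.

**Case 1:** $n^3<4608$, so $s_0=1$. Since $n\ge3$, concavity gives a neighbour of the maximizing position with $h\ge H/2$. One update changes only one term, so the claim holds.

**Case 2:** $n^3\ge4608$. Let $I$ be the set of integers in $[n/4,3n/4]$, so that $|I|\ge n/3$. By concavity, initially $h_p\ge H/4$ on $I$. Put $\theta=4H/n$. Throughout these updates, each $p\in I$ satisfies

$$-\theta\le-\frac{h_p}{n-p}\le y_{p+1}\le y_p\le\frac{h_p}p\le\theta.$$

Let $\psi(y)=y^2$ for $|y|\le\theta$, and $\psi(y)=2\theta|y|-\theta^2$ otherwise. This function is convex and non-negative. Initially

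$$\sum_p\psi(y_p)\le2\theta\sum_p|y_p|=16H^2/n.$$

No update increases this sum, and an update at a position in $I$ lowers it by $2d^2$. So the values $d^2$ of the updates in $I$ add up to at most $8H^2/n$. By the Cauchy–Schwarz inequality, the average of $h$ over $I$ falls by at most $3H\sqrt{8s_0/n^3}\le H/8$. This proves the claim.

Initially $\max_ph_p\ge1/2$. For $t=js_0$ there is therefore a position $p$ with $h_p\ge8^{-j}/2$ at time $0$. The total at the first $p$ positions is then $\mathrm{Bin}(K,p/n+h_p)$, whereas under $\mu$ it is $\mathrm{Bin}(K,p/n)$.

If $K\ge2^{10}$, take $j=\lfloor\log_8(\sqrt K/4)\rfloor\ge1$. Then (C) and (3) give $\Pr[T>js_0]\ge1/2$. If $K<2^{10}$, take $j=1$. The two binomial variables lie in $[0,K]$ and their means differ by at least $K/16$, so $\Pr[T>s_0]\ge1/16$. In both cases $\mathrm E[T]=\Omega(n^3\ln(2K))$. □

### 6.2 Arbitrary Pairs

The factor $n^2$ is necessary for the updates (2) even if the schedule is adapted to the weights.

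**Lemma 6.1** *If $f_1=\dots=f_n$ is log-concave, then every schedule has $\mathrm E[T]\ge\frac12\binom n2$.*

**Proof:** Condition on the schedule and fix $t$. Take $x\in\mathbb Z_+^n$ with $S(x)=K-1$. By (P), the copy started from $x+\mathbf e_i$ always exceeds the copy started from $x$ by one unit. Call the location of this unit walker $i$.

By symmetry, $q_{ij}(k,u)$ has mean $k/2$ for $0\le k\le K$. So a walker in the updated pair goes to either member with conditional probability $1/2$. Two walkers can merge only when both lie in the updated pair.

Compare this with a deck of $n$ cards, one at each index, in which the two cards of each scheduled pair are exchanged with probability $1/2$. Until they first lie in the same updated pair, walkers $i$ and $j$ have the same law as cards $i$ and $j$. Each update involves exactly one pair of cards. Hence the probabilities that the various pairs of walkers merge add up to at most $t$.

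Coalescence requires all pairs to merge, so $\Pr[T\le t]\le t/\binom n2$. Summing over $t$ completes the proof. □

**Proof of Theorem 2.3(b):** For $K<784$, use Lemma 6.1. Otherwise put

$$N=\lfloor\log_2(\sqrt K/7)\rfloor\ge2,\qquad t=\left\lfloor\tfrac N6\tbinom n2\right\rfloor.$$

For a set $Q$ of three indices, let $N_Q$ be the number of $s\le t$ with $P_s\subset Q$. The average of $N_Q$ over all $Q$ is $3t/\binom n2\le N/2$. So there is a set $Q$ with $\Pr[N_Q\le N]\ge1/2$.

Take $f_j(x)=\omega_j^x/x!$, with $\omega_j=1$ on $Q$ and $\omega_j=\zeta>0$ elsewhere. Start from $K\mathbf e_i$ with $i\in Q$. Given the schedule, coordinate $i$ at time $0$ is $\mathrm{Bin}(K,v)$ for some $v$. Under $\mu$ it is $\mathrm{Bin}(K,\bar v)$, where $\bar v=1/(3+(n-3)\zeta)$.

Let $\zeta\to0$. In the limit the probability vector stays on $Q$. Updates inside $Q$ average two of its entries, and other updates do nothing. So if $N_Q\le N$, then $v$ tends to an integer multiple of $2^{-N}$. Such a number is at distance at least $2^{-N}/3>2/\sqrt K$ from $1/3$.

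There are finitely many sequences of $t$ pairs. We can therefore fix $\zeta$ so that $|v-\bar v|\ge2/\sqrt K$ whenever $N_Q\le N$. By (C),

$$d_{\rm TV}\bigl(F_t(K\mathbf e_i),\mu\bigr)\ge\frac12\cdot\frac34-\frac14=\frac18.$$

Now (3) gives $\mathrm E[T]\ge(t+1)/8=\Omega(n^2\ln(2K))$. □

For $K\ge784$ this proof also applies to approximate sampling. With a schedule independent of the weights, $\Omega(n^2\ln K)$ updates are needed in the worst case to bring the error below $1/8$ from every starting state.

## 7 Concluding Remarks

Under the alternating inequalities, the worst-case cost of CFTP with pair updates depends on how freely the pairs may be chosen. It is unbounded for a fixed order when $n\ge4$, even if the order is chosen with full knowledge of the weights. For $n\ge3$, it is $\Theta(n^3\ln(2K))$ for a moving order and $\Theta(n^2\ln(2K))$ for arbitrary pairs chosen independently of the weights. The constant in Lemma 5.3 is large and has not been optimized, so Algorithm 1 is the natural choice for moderate $n$.

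The lexicographic scan $(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$ follows a moving order, namely that of bubble sort. So under (1) this systematic version of $\mathcal M_{\rm A}$ is monotone, by Lemma 4.1(i). By Theorem 2.2(b), its coalescence time can exceed the mixing time of the random version by a factor of order $n$. We do not know whether $O(n^3\ln(2K))$ updates always suffice for it.

We also do not know whether the cost in Proposition 5.2 can be reduced to $O(n^2\ln(2K))$. The merging schedule is unavailable there, because without product form a change of schedule may change the stationary law.

Finally, uniform weights allow mixing bounds that do not grow with $K$ [20]. It would be interesting to identify the weights for which some other coupling removes the factor $\ln K$ from the coalescence time.
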